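# The Optimal Number of Cycles of Parallel Function Evaluations for Deterministic Minimization of Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies minimization in $n$ variables on $(q+1)(n+1)$ processors, $1\le q\le n$, each of which evaluates the objective function once per cycle. Byrd, Schnabel, and Shultz showed that, with exact derivatives, a block BFGS method designed for this setting is locally $m$-step Q-quadratically and 1-step Q-superlinearly convergent, where $m=\lceil n/q\rceil$. We prove that on self-concordant functions with a minimizer these rates hold from every starting point, with constants that do not depend on the initial matrix or the conditioning. We then give a finite difference variant that reduces an optimality gap $\Delta\ge1$ to $\varepsilon\le1/4$ in

$$O\Big(m+\frac{m}{\ln(m+1)}\big(\Delta+\ln\ln(1/\varepsilon)\big)\Big)$$

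cycles. It assumes exact arithmetic, the standard self-concordance constant, and bounds on the initial Hessian, which affect only its difference intervals. Finally we prove that, for $n\ge2$ and sufficiently loose initial Hessian bounds, no deterministic method improves on this worst-case count by more than an absolute constant factor, wherever it places its evaluation points.

## 1. Introduction.

This paper determines how quickly a self-concordant function can be minimized by a deterministic method on a parallel computer, when function evaluation is the only cost. The problem is

$$\min_{x\in S} f(x),\tag{1.1}$$

where $S\subset R^n$ is open and $f=+\infty$ outside $S$. In one *cycle* a method chooses $p$ points and receives the value of $f$ at each. We take

$$p=(q+1)(n+1),\qquad 1\le q\le n,\qquad m=\lceil n/q\rceil .$$

A cycle then suffices for a finite difference gradient and $q$ finite difference Hessian-vector products, and $m$ cycles suffice for a whole Hessian.

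Byrd, Schnabel, and Shultz (1987) proposed taking these products along approximately conjugate directions and incorporating them by a block BFGS update. They call this method CB. They call it CBT when a temporary update along the last step is added. Their main result, Theorem 3.1, assumes exact derivatives and a strict global minimizer near which the Hessian is Lipschitz continuous and positive definite. It says that for each initial matrix $B_1$ there is a neighborhood of the minimizer from which CB converges $m$-step Q-quadratically and 1-step Q-superlinearly. Their Theorem 3.2 says the same of CBT. These theorems do not bound the work needed from a given starting point, do not account for finite difference errors, and leave open whether the processors could be used better.

We address all three questions for self-concordant functions. Let $\Delta$ be a bound on $f(x_1)-\min f$, and put

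$$\mathcal N=m+\frac{m}{\ln(m+1)}\Big(\Delta+\ln\ln\frac1\varepsilon\Big),\qquad 0<\varepsilon\le\tfrac14 .\tag{1.2}$$

First, with exact derivatives, the unmodified methods CB and (for $m\ge2$) CBT converge at the above rates from every $x_1\in S$ and every positive definite $B_1$. The fast phase starts within $m+1+O(m^2\Delta)$ iterations (Theorem 3.1). Second, a variant of CB that uses only function values, and is given bounds on the Hessian at $x_1$, reaches accuracy $\varepsilon$ in $O(\mathcal N)$ cycles (Theorem 4.1). Third, if $n\ge2$, $\Delta\ge1$, and those bounds are loose enough, every deterministic method needs $\Omega(\mathcal N)$ cycles in the worst case (Theorem 5.1). The last two theorems together are our main result.

Much is known about related methods. Gao and Goldfarb (2018) prove global and superlinear convergence of a block BFGS method that updates along previous steps. Rodomanov and Nesterov (2020) and Liu, Chen, and Luo (2023) obtain explicit local rates $\exp(-\Omega(k^2))$ from Hessian-vector products. Jin and Mokhtari (2025) give global bounds for BFGS under strong self-concordance, which depend on the initial matrix. Kumada, Marumo, and Takeda (2026) obtain a global doubly exponential rate, after a number of iterations that depends on the condition number, using exact generalized eigenvectors of the Hessian at every iteration.

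For self-concordant functions, the damped Newton method of Nesterov and Nemirovskii (1994) takes $O(\Delta+\ln\ln(1/\varepsilon))$ iterations, each of which costs of order $m$ cycles here. Dvurechensky and Nesterov (2024) improve the dependence on $\Delta$ by path following, at the price of a factor involving the size of the level set. Vladu (2023) treats gradient oracles for barriers satisfying a stronger condition. Several ingredients of our upper bound are old. Cyclic renewal of Hessian columns appears in Polak (1973), and a logarithmic gain in local efficiency from reusing a Jacobian appears in Brent (1973). Deng and Wang (2000) reuse an old Hessian as a preconditioner. Doikov, Chayti, and Jaggi (2023) and Doikov and Grapiglia (2025) prove global bounds for reused Hessians under a Lipschitz condition.

Our lower bound starts from the resisting oracles and chain quadratics of Nemirovsky and Yudin (1983) and Nesterov (2004). Related lower bounds are known for matrix-vector products (Braverman, Hazan, Simchowitz, and Woodworth (2019); Dereziński, Epperly, and Meyer (2026)) and for occasional Hessian evaluations (Zhang, Chen, Liu, and Zhang (2026)). They do not cover our model. The points of a single cycle can span $R^n$, so the next link of a chain cannot be hidden in a direction orthogonal to them. The main new step, Lemma 5.2, hides each link by adding a small, generally dense, correction, and keeps the accumulated corrections under control.

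Section 2 states the algorithms. Section 3 analyzes CB and CBT with exact derivatives, and Section 4 analyzes the finite difference variant. Section 5 proves the lower bound, and Section 6 lists what remains open.

### Notation

Write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$, and $H_k=H(x_k)$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e_i$ is the $i$th unit vector. Put

$$\|s\|_x=(s^TH(x)s)^{1/2},\qquad \|v\|_x^*=(v^TH(x)^{-1}v)^{1/2},\qquad \lambda(x)=\|g(x)\|_x^* .$$

For positive definite $A$ and $B$, let $\operatorname{dist}(A,B)$ be the least $\delta\ge0$ with $e^{-\delta}A\preceq B\preceq e^{\delta}A$. This is a metric. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Algorithms.

Both algorithms in this section use the block BFGS update

$$B_+=B-BU(U^TBU)^{-1}U^TB+V(U^TV)^{-1}V^T .\tag{2.1}$$

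Fix $m$ positive integers, each at most $q$, with sum $n$. A sequence of updates (2.1), with data $(U_j,V_j)$, is called *conjugate* if the numbers of columns of the $U_j$ run cyclically through these integers, and each $U_j$ has orthonormal columns that are orthogonal to the columns of the $m-1$ preceding matrices $V_i$ (or all preceding ones, if there are fewer). Counting dimensions shows that such a $U_j$ always exists.

### The methods CB and CBT

**Algorithm 2.1.**

0) Choose $0<\alpha<\frac12$, $\alpha<\beta<1$, $x_1\in S$, and a positive definite $B_1$. Set $k:=1$.

1) Set $\bar B_k:=B_k$. In CBT, for $k\ge2$, instead obtain $\bar B_k$ from $B_k$ by (2.1) with $U=s_{k-1}$ and $V=g_k-g_{k-1}$.

2) Set $s_k:=-\mu_k\bar B_k^{-1}g_k$ and $x_{k+1}:=x_k+s_k$, where $\mu_k>0$ satisfies
$$f(x_{k+1})\le f(x_k)+\alpha g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k .\tag{2.2}$$
Take $\mu_k=1$ whenever this value satisfies (2.2).

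3) Obtain $B_{k+1}$ from $B_k$ by the next conjugate update, with $V_{k+1}=H_{k+1}U_{k+1}$. Set $k:=k+1$ and go to 1).

We disregard the case $g_k=0$, in which the minimizer has been found.

### A preconditioned finite difference variant

A *cycle at $x$ along $U$*, where $U$ has at most $q$ orthonormal columns, evaluates $f(x)$ and returns a vector $\hat g$ and a matrix $V=\hat HU$. Here $\hat H$ is some symmetric matrix, which may differ from cycle to cycle, and

$$\|\hat g-g(x)\|_x^*\le\tau,\qquad \operatorname{dist}(\hat H,H(x))\le\tau .\tag{2.3}$$

Section 4 shows how to achieve this with $p$ function values.

**Algorithm 2.2.**

0) Set $x:=x_1$, $\tau:=10^{-5}\varepsilon/m$, and $\nu_0:=10^{-3}$.

1) Starting from $B=I$, make $m$ conjugate updates, using $m$ cycles at $x$. Set $\kappa:=2$.

2) Starting from $d=0$, repeat $d:=d-\kappa^{-1}B^{-1}(\hat Hd+\hat g)$ exactly $8\kappa^2$ times, using one cycle at $x$ each time. With one more cycle compute $\nu:=(d^T\hat Hd)^{1/2}$. If $\nu\le\nu_0$, go to 4).

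3) Set $x:=x+d/(4+4\nu)$ and $\kappa:=2\kappa$. If $\kappa^2\le4m$, go to 2); otherwise go to 1).

4) Recompute $B$ as in 1). Then repeat the following: set $x:=x-B^{-1}\hat g$, and use one cycle at the new $x$ to obtain $\hat g$ and the next conjugate update of $B$.

Steps 2) and 3) obtain of order $\ln(m+1)$ damped Newton steps from each Hessian approximation. Step 4) is CB with finite differences and unit steps.

## 3. Convergence Analysis.

This section proves the global result for Algorithm 2.1. Its two lemmas allow for errors in the derivatives, so that they also apply to Algorithm 2.2.

**Assumptions 3.1.** The set $S$ is open and convex, $H$ is continuous and positive definite on $S$, and $f$ attains its minimum $f_*$ at $x_*\in S$. Whenever $x\in S$ and $r=\|s\|_x<1$, we have $x+s\in S$ and

$$(1-r)^2H(x)\preceq H(x+s)\preceq(1-r)^{-2}H(x).\tag{3.1}$$

This is self-concordance in the form used by Renegar (2001). We will use the following standard fact (Nesterov (2004), Theorems 4.1.5 and 4.1.6). The last requirement of Assumptions 3.1 holds if $f$ is a $C^3$ function on an open convex set, has positive definite Hessian, tends to infinity at every boundary point, and satisfies

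$$|D^3f(x)[u,u,u]|\le2\|u\|_x^3\quad\text{for all }x,u.\tag{3.2}$$

Integrating (3.1) gives, for $r=\|s\|_x<1$,

$$\begin{gathered}
(g(x+s)-g(x))^Ts\ \text{ and }\ 2\big(f(x+s)-f(x)-g(x)^Ts\big)\ \text{ lie in }\ \big[(1-r)^2r^2,\ (1-r)^{-2}r^2\big],\\
\|g(x+s)-g(x)-H(x)s\|_x^*\le r^2/(1-r).
\end{gathered}\tag{3.3}$$

Using (3.3) for $r\le\frac12$ and convexity beyond that, we have for every $s$

$$f(x+s)-f(x)-g(x)^Ts\ge\tfrac18\min\{r^2,r/2\}.\tag{3.4}$$

Since $g(x)^Ts\ge-\lambda(x)r$, it follows that

$$f(x)-f_*\le2\lambda(x)^2\quad\text{if }\lambda(x)\le\tfrac1{16}.\tag{3.5}$$

Also, (3.1) gives $\operatorname{dist}(H(x),H(x+s))\le3r$ when $r\le\frac12$.

**Definition.** For a sequence $\{x_k\}$ with steps $s_k=x_{k+1}-x_k$, let $\lambda_k=\lambda(x_k)$, $r_k=\|s_k\|_{x_k}$, and

$$\ell_k=r_{k-m+1}+\dots+r_{k-1}\qquad(k\ge m).$$

The first lemma shows that $m$ conjugate updates erase the initial matrix exactly, even when every update uses a different Hessian. The triangular argument in its proof is of the kind used by Abaffy, Broyden, and Spedicato (1984), and the monotonicity argument goes back to Fletcher (1970).

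**Lemma 3.1.** Let $B$ result from a positive definite matrix by $m$ consecutive conjugate updates with $V_j=A_jU_j$, $1\le j\le m$, where each $A_j$ is positive definite. For fixed data $(U_j,V_j)$, the matrix $B$ does not depend on the starting matrix, and

$$\operatorname{dist}(B,A_m)\le\sum_{j=1}^{m-1}\operatorname{dist}(A_j,A_{j+1}).$$

*Proof.* Let $Q_j=I-U_j(U_j^TV_j)^{-1}V_j^T$. The inverse form of the $j$th update is

$$B_+^{-1}=Q_jB^{-1}Q_j^T+U_j(U_j^TV_j)^{-1}U_j^T .$$

This affine map of $B^{-1}$ preserves the semidefinite order, fixes $A_j^{-1}$, and has a positive semidefinite constant term. Hence it maps the order interval $[e^{-\delta}A_j^{-1},e^{\delta}A_j^{-1}]$ into itself, and

$$\operatorname{dist}(B_+,A_j)\le\operatorname{dist}(B,A_j).\tag{3.6}$$

The block matrix $(V_i^TU_j)$ is triangular with nonsingular diagonal blocks, so the columns of $U_1,\dots,U_m$ form a basis. We have $Q_iU_j=U_j$ for $i<j$, and $Q_jU_j=0$. Thus $Q_m\cdots Q_1$ annihilates this basis and is zero, which proves the first claim. We may therefore take $A_1$ as the starting matrix. The bound then follows from (3.6) and the triangle inequality. □

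The next lemma describes the final phase of both algorithms.

**Lemma 3.2.** Let Assumptions 3.1 hold, let $0<\eta\le1/200$, and let $m\le k_1\le k_2\le\infty$ with $k_1$ finite. Suppose that $\ell_{k_1}+2\lambda_{k_1}\le\eta$. Suppose also that whenever $k_1\le k<k_2$ and $\ell_k+2\lambda_k\le\eta$, the step is $s_k=-\bar B_k^{-1}\hat g_k$, where

$$\operatorname{dist}(\bar B_k,H_k)\le15\ell_k+\lambda_k,\qquad\|\hat g_k-g_k\|_{x_k}^*\le\lambda_k^2 .\tag{3.7}$$

Then for $k_1\le k<k_2$ we have $\ell_k+2\lambda_k\le\eta$, $r_k\le1.1\lambda_k$, and $\lambda_{k+1}\le\lambda_k/10$. If in addition $k\ge k_1+m-1$, then

$$\lambda_{k+1}\le20\,\lambda_{k-m+1}\lambda_k .\tag{3.8}$$

Moreover, $f(x_k)-f_*\le\varepsilon$ whenever

$$k_1+m+\frac{2m\ln\ln(1/\varepsilon)}{\ln(m+1)}\le k\le k_2 .$$

*Proof.* Suppose $\ell_k+2\lambda_k\le\eta$, and put $\delta=15\ell_k+\lambda_k\le0.075$. Then

$$r_k\le e^\delta(\lambda_k+\lambda_k^2)\le1.1\lambda_k$$

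and

$$\|g_k+H_ks_k\|_{x_k}^*\le\lambda_k^2+(e^\delta-1)(\lambda_k+\lambda_k^2)\le\lambda_k^2+1.05\,\delta\lambda_k .$$

By (3.1) and (3.3),

$$\lambda_{k+1}\le\frac1{1-r_k}\Big(\lambda_k^2+1.05\,\delta\lambda_k+\frac{r_k^2}{1-r_k}\Big)\le16(\ell_k+\lambda_k)\lambda_k\le\frac{\lambda_k}{10}.$$

Hence $\ell_{k+1}+2\lambda_{k+1}\le\ell_k+1.3\lambda_k\le\eta$, and the first assertions follow by induction. For $k\ge k_1+m-1$, a geometric sum gives $\ell_k+\lambda_k\le\frac{11}9\lambda_{k-m+1}$. This proves (3.8).

Let $a_k=-\ln(20\lambda_k)\ge1$, so that (3.8) reads $a_{k+1}\ge a_k+a_{k-m+1}$. The number $\omega=(m+1)^{1/(2m)}$ satisfies

$$\omega^m-\omega^{m-1}\le\omega^m\ln\omega=\frac{\sqrt{m+1}\,\ln(m+1)}{2m}\le1 .$$

Induction gives $a_{k_1+i}\ge\omega^{i-m+1}$. In the stated range of $k$ we obtain $a_k\ge\ln(1/\varepsilon)$, and (3.5) completes the proof. □

**Theorem 3.1.** Let Assumptions 3.1 hold. Let $\{x_k\}$ be generated by CB, or by CBT with $m\ge2$, from any positive definite $B_1$ and any $x_1\in S$ with $f(x_1)-f_*\le\Delta$. There is an index $k_1\le m+1+C_{\alpha,\beta}\,m^2\Delta$, where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$, such that for all $k\ge k_1$,

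$$\mu_k=1,\qquad\lambda_{k+1}\le\lambda_k/10,\qquad\lambda_{k+m}\le20\,\lambda_k\lambda_{k+m-1}\le20\cdot10^{1-m}\lambda_k^2 .$$

In particular, $x_k\to x_*$ at $m$-step Q-quadratic and 1-step Q-superlinear rates. Also $f(x_k)-f_*\le\varepsilon$ for all $k\ge k_1+m+2m\ln\ln(1/\varepsilon)/\ln(m+1)$.

*Proof.* In this proof constants may depend on $\alpha$ and $\beta$. Let $k\ge m+1$ and $\ell_k\le\frac12$. Lemma 3.1 gives $\operatorname{dist}(B_k,H_k)\le3\ell_k$. In CBT we have $g_k-g_{k-1}=As_{k-1}$, where $A$ is the mean Hessian along the step, and $\operatorname{dist}(A,H_k)\le6r_{k-1}\le6\ell_k$. Inequality (3.6), which did not use conjugacy, then shows that in both methods

$$\operatorname{dist}(\bar B_k,H_k)\le15\ell_k .\tag{3.9}$$

Suppose that $\ell_k+2\lambda_k\le\eta\le1/200$. The unit step $s$ has $r=\|s\|_{x_k}\le\eta$, and $-g_k^Ts=s^T\bar B_ks$ lies between $e^{-15\eta}r^2$ and $e^{15\eta}r^2$. By (3.3), this step satisfies (2.2) provided

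$$\frac{e^{15\eta}}{2(1-\eta)^2}\le1-\alpha,\qquad(1-\eta)^2e^{-15\eta}\ge1-\beta .$$

Fix such an $\eta$. Lemma 3.2 then applies, with $k_2=\infty$, from any $k_1\ge m+1$ for which $\ell_{k_1}+2\lambda_{k_1}\le\eta$.

It remains to find such an index. By (3.4) and the first condition in (2.2),

$$f(x_j)-f(x_{j+1})\ge-\alpha g_j^Ts_j\ge\tfrac\alpha8\min\{r_j^2,r_j/2\}\quad\text{for all }j.\tag{3.10}$$

Suppose $k\ge m+1$ and $\ell_k+2\lambda_k>\eta$. If $\ell_k\le\eta/2$, then $\lambda_k>\eta/4$, and (3.9) gives $-g_k^Ts_k\ge\lambda_kr_k/2$. The second condition in (2.2), together with (3.3), then gives

$$r_k\ge\min\{\tfrac12,(1-\beta)\lambda_k/8\}.$$

So, whether or not $\ell_k\le\eta/2$, we have $\ell_k+r_k\ge c$. By (3.10) and the Cauchy-Schwarz inequality, iterations $k-m+1,\dots,k$ reduce $f$ by at least $c/m$.

These groups of iterations are disjoint for $k=m+1,2m+1,\dots$. Hence at most $Cm\Delta$ of these indices have $\ell_k+2\lambda_k>\eta$, which proves the bound on $k_1$. Finally $f(x_k)\to f_*$, so $x_k\to x_*$ by (3.4). Near $x_*$ the ratio $\lambda(x)/\|x-x_*\|$ is bounded above and away from zero, and the Q-rates follow. □

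Theorem 3.1 contains the local theorem of Byrd, Schnabel, and Shultz. Their proof uses that $H$ is Lipschitz continuous near $x_*$, that $H(x_*)$ is positive definite, and that the level sets shrink to $x_*$. Under these conditions, multiply the remainder in the second order Taylor expansion at $x_*$ by a smooth cutoff of small radius. This gives a function $\tilde f$ that equals $f$ near $x_*$ and has an $L$-Lipschitz Hessian bounded below by $\mu I$ on $R^n$, for some $L,\mu>0$. The function $(L^2/\mu^3)\tilde f$ satisfies Assumptions 3.1. For $x_1$ near $x_*$, a run on $f$ is a run on $\tilde f$, and multiplying $\tilde f$ and $B_1$ by the same constant does not change the iterates.

## 4. Finite Difference Implementation.

From now on only function values are available. Some information about scale is needed to choose difference intervals, so we suppose that the method is given a number $\Gamma\ge1$ with

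$$\Gamma^{-1}I\preceq H(x_1)\preceq\Gamma I .\tag{4.1}$$

After $i$ steps, each with $\|s\|_x\le\frac12$, the same bounds hold at the current point with $4^i\Gamma$ in place of $\Gamma$.

**Lemma 4.1.** Let Assumptions 3.1 hold, let $\Gamma^{-1}I\preceq H(x)\preceq\Gamma I$, and let $0<\tau\le1$. A cycle at $x$ satisfying (2.3) can be carried out with at most $p$ function values, using the difference interval $h=c\tau/(n\Gamma^3)$.

*Proof.* Let $u_j$ be the columns of $U$, and put $u_0=e_0=0$. Evaluate $f$ at all points $x+he_i+hu_j$, with $i,j\ge0$. For $i,j\ge1$ set

$$\hat g_i=\frac{f(x+he_i)-f(x)}h,\qquad
\hat V_{ij}=\frac{f(x+he_i+hu_j)-f(x+he_i)-f(x+hu_j)+f(x)}{h^2}.$$

By (3.3), each value differs from the second order Taylor polynomial by at most $Ch^3\Gamma^{3/2}$. So every entry of $\hat g-g(x)$ and of $Z=\hat V-H(x)U$ has magnitude at most $Ch\Gamma^{3/2}$.

Return $\hat g$ and $V=\hat V-\frac12U(U^T\hat V-\hat V^TU)$. Then $V=\hat HU$ for the symmetric matrix

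$$\hat H=H(x)+ZU^T+UZ^T-\tfrac12U(U^TZ+Z^TU)U^T .$$

Since $\|\hat H-H(x)\|\le3\|Z\|\le Cnh\Gamma^{3/2}$ and $H(x)\succeq\Gamma^{-1}I$, both parts of (2.3) hold when $c$ is small. □

**Theorem 4.1.** Let Assumptions 3.1 and (4.1) hold, let $f(x_1)-f_*\le\Delta$, and let $0<\varepsilon\le\frac14$. Algorithm 2.2, implemented by Lemma 4.1, evaluates $f$ at a point with $f(x)-f_*\le\varepsilon$ within $C\mathcal N$ cycles. The constant $C$ is absolute, and in particular is independent of $\Gamma$.

*Proof.* The argument below shows inductively that every step taken before this accuracy is reached has $\|s\|_x\le\frac12$. Thus Lemma 4.1 is available throughout.

After step 1), Lemma 3.1 gives $\operatorname{dist}(B,H(x))\le2m\tau$. Hence

$$\kappa^{-1}B\preceq H(x)\preceq\kappa B .\tag{4.2}$$

Consider step 2) when (4.2) holds. Write $\lambda=\lambda(x)$ and $E=\|d+H(x)^{-1}g(x)\|_x$, so that initially $E=\lambda$. The eigenvalues of $\kappa^{-1}B^{-1}H(x)$ lie in $[\kappa^{-2},1]$, and $\kappa^2\le4m$. By (2.3), one repetition replaces $E$ by at most

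$$(1-\kappa^{-2})E+2\tau(E+\lambda)+\tau\le\Big(1-\frac1{2\kappa^2}\Big)E+\tau(2\lambda+1).$$

At the end of step 2), therefore,

$$E\le e^{-4}\lambda+8m\tau(2\lambda+1)\le(\lambda+\nu_0)/20 .$$

Put $a=\|d\|_x$. Then $\lambda\le a+E$, and $a$ and $\nu$ differ by a factor of at most $1.01$. If $\nu\le\nu_0$, these inequalities give $\lambda\le2\nu_0$.

If $\nu>\nu_0$, they give $E\le a/9$, and so $-g(x)^Td\ge a^2-aE\ge\frac89a^2$. With $\mu=1/(4+4\nu)$, the step in 3) has local length $r=\mu a\le0.26$. Since $(1-r)^{-2}\le2$, doubling $\kappa$ preserves (4.2). By (3.3), the step reduces $f$ by at least

$$\tfrac89\mu a^2-\mu^2a^2\ge\tfrac12\mu a^2\ge c .$$

Thus step 3) is executed at most $C\Delta$ times. Between consecutive visits to step 1) it is executed $1+\lfloor\log_4m\rfloor\ge\log_4(m+1)$ times. The number of cycles in such a period is at most $m+\sum(8\kappa^2+1)\le49m$. Step 4) is therefore reached within $Cm(1+\Delta/\ln(m+1))$ cycles, at a point where $2\lambda\le1/200$.

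Renumber the base points of the cycles in step 4) as $x_1,x_2,\dots$, so that the first $m$ coincide. Take $k_1=m$ and $\eta=1/200$, and let $k_2$ be the first index $k\ge m$ with $f(x_k)-f_*\le\varepsilon$, or $\infty$ if there is none. Suppose $k_1\le k<k_2$ and $\ell_k+2\lambda_k\le\eta$. Then $\lambda_k^2>\varepsilon/2\ge2m\tau$ by (3.5), and Lemma 3.1 gives

$$\operatorname{dist}(B_k,H_k)\le3\ell_k+2m\tau .$$

So (3.7) holds, and Lemma 3.2 gives $k_2\le2m+1+2m\ln\ln(1/\varepsilon)/\ln(m+1)$. □

## 5. Lower Bounds.

We now consider an arbitrary deterministic method. It is given $n,q,x_1,\Gamma,\Delta$, and $\varepsilon$. In each cycle it chooses any $p$ points, as a function of all values received so far. Throughout this section $n\ge2$ and

$$K=\max\{1,\lfloor c_0n^2/p\rfloor\},$$

where $c_0$ is a small absolute constant fixed in Lemma 5.2. Since $qn\le p\le4qn$, we have $cm\le K\le m$.

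### Quadratics that resist function evaluations

Each observed value of a quadratic form imposes one linear condition on its matrix. The first lemma says that, while the number of conditions is small compared with $n^2$, many rank two changes are close to changes that cannot be observed.

**Lemma 5.1.** Let $\mathcal E$ be a subspace of codimension at most $T$ in the symmetric $n\times n$ matrices. Let $\Lambda$ be positive definite, and let $\mathcal V\subset R^n$ be a subspace of dimension at least $n/2$. There are a vector $v\in\mathcal V$ with $\|\Lambda v\|=1$, a subspace $\mathcal U$ of dimension at least $9n/10$, and a linear map $E:\mathcal U\to\mathcal E$ such that

$$\|\Lambda(E(u)+vu^T+uv^T)\Lambda\|_F\le\frac{9\sqrt T}n\,\|\Lambda u\|\quad\text{for all }u\in\mathcal U .$$

*Proof.* Replacing $\mathcal E$ by $\Lambda\mathcal E\Lambda$ and $\mathcal V$ by $\Lambda\mathcal V$, we may assume $\Lambda=I$. Let $\Pi$ be the orthogonal projector onto $\mathcal E^\perp$, and let $\{Y_i\}$ be an orthonormal basis of $\mathcal E^\perp$. The squared singular values of the map $u\mapsto\Pi(vu^T+uv^T)$ sum to $4\sum_i\|Y_iv\|^2$.

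Summed over $v$ in an orthonormal basis of $\mathcal V$, this quantity is at most $4T$. Choose a basis vector $v$ for which it is at most $8T/n$. Then at most $n/10$ squared singular values exceed $80T/n^2$. Let $\mathcal U$ be spanned by the remaining right singular vectors, and put $E(u)=-(I-\Pi)(vu^T+uv^T)$. □

**Lemma 5.2.** Let $0<\theta\le1$. There is a number $\sigma\in[1,K+2]$, depending only on $n,q,\theta$, with the following property. Consider any deterministic procedure that, in each of $K$ cycles, submits at most $p$ points $z$ and then receives the values $z^TRz$. There is a positive definite $R$ such that

$$\|R-I\|\le18K\theta,\qquad e_n^TR^{-1}e_n=\sigma,\qquad\|R^{-1}e_n\|\le5(K+2)^2,$$

and every point submitted in the run on $R$ satisfies

$$(e_n^Tz)^2\le\big(\sigma-\theta^{2K+2}/200\big)\,z^TRz .\tag{5.1}$$

*Proof.* Suppose first that $c_0n^2<p$. Then $K=1$, and the points do not depend on $R$. Put $\sigma=1+\theta^2$. Inequality (5.1) is homogeneous, and is trivial when $e_n^Tz=0$, so we may assume that all points have $e_n^Tz=\sigma$.

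Since $p\le(n+1)^2<10^{n-1}$, the unit ball of $e_n^\perp$ is not covered by $p$ balls of radius $1/10$. Hence it contains a $v$ such that $z_*=\sigma e_n+\theta v$ is at distance at least $\theta/10$ from every point. Take

$$R=I-e_ne_n^T+\frac{(e_n-\theta v)(e_n-\theta v)^T}{\sigma-\theta^2\|v\|^2}.$$

Then $Rz_*=e_n$ and $\|R-I\|\le4\theta$. Each point has $z^TRz\ge\sigma+\|z-z_*\|^2\ge\sigma+\theta^2/100$, and (5.1) follows.

Now suppose that $K\le c_0n^2/p$, so that also $K\le c_0n$. We construct matrices $R_0=I,R_1,\dots,R_{K+1}$. The matrix $R_k$ is chosen after the points of cycle $k$ are seen, and is used to answer them. Cycle $K+1$ is regarded as empty.

*The invariants.* At stage $k$ we hold a positive definite $G$ and vectors $w_0=e_n,w_1,\dots,w_k$ with $w_i^TG^{-1}w_j=\delta_{ij}$. The vectors $y_j=G^{-1}w_j$ will not change when $G$ does. We set

$$R_k=G+\sum_{j<k}\big[(w_j-\theta w_{j+1})(w_j-\theta w_{j+1})^T-w_jw_j^T\big].\tag{5.2}$$

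Let $\mathcal E_k$ consist of the symmetric $E$ such that $z^TEz=0$ at all points of cycles $1,\dots,k$, and $Ey_j=0$ for $j<k$. Its codimension is at most $T=(K+1)(p+n)\le4c_0n^2$. With $\Lambda=I+G^{-1}$, we maintain the following.

(a) $\|w_j\|\le2$ and $\|y_j\|\le5$ for $j\le k$.

(b) $\Phi(G):=\operatorname{tr}(G+G^{-1}-2I)\le13k$.

(c) There are a subspace $\mathcal U$ of dimension at least $9n/10$ and a linear map $E:\mathcal U\to\mathcal E_k$ such that $D(u)=E(u)+w_ku^T+uw_k^T$ satisfies $\|\Lambda D(u)\Lambda\|_F\le\|\Lambda u\|/500$.

These hold for $k=0$ with $G=I$ and $D=0$. Assume that they hold for some $k\le K$. We will use repeatedly that

$$\|\Lambda^{-1}\|\le1,\qquad\|G^{-1}\Lambda^{-1}\|\le1,\qquad\|G^{-1/2}\Lambda^{-1}\|\le\tfrac12 .\tag{5.3}$$

*Candidates for the next link.* Restrict $u\in\mathcal U$ by the two conditions $u^Ty_k=0$ and $y_k^TE(u)y_k=0$. Define the following linear functions of $u$:

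$$v=-E(u)y_k=u-D(u)y_k,\qquad N=E(u)+w_kv^T+vw_k^T .$$

Because $E(u)y_j=0$ for $j<k$ and $w_k^Ty_j=\delta_{kj}$, we have

$$v^Ty_j=0,\qquad Ny_j=0\qquad(j\le k).\tag{5.4}$$

By (5.3), $\|\Lambda^{-1}y_k\|\le\frac12$. Hence $\|\Lambda(v-u)\|\le\|\Lambda u\|/1000$, so $u\mapsto v$ is injective and $\|\Lambda u\|\le2\|\Lambda v\|$. Also

$$N=D(u)+w_k(v-u)^T+(v-u)w_k^T,\qquad\|\Lambda w_k\|=\|w_k+y_k\|\le7 .$$

It follows that

$$\|\Lambda N\Lambda\|_F\le\tfrac{16}{500}\|\Lambda v\| .\tag{5.5}$$

Let $\mathcal V$ consist of those candidates $v$ for which $\operatorname{tr}((I-G^{-2})N)=0$ and which lie in the span of the eigenvectors of $G$ with eigenvalues in $[\frac12,2]$. Each eigenvalue outside this interval contributes more than $\frac12$ to $\Phi(G)$. So, for small $c_0$,

$$\dim\mathcal V\ge9n/10-3-26K\ge n/2 .$$

*Choice of the link.* The space $\mathcal E_{k+1}$ is determined by the points of cycles $1,\dots,k+1$ and by $y_0,\dots,y_k$, all of which are known. Apply Lemma 5.1 to $\mathcal E_{k+1}$, $\Lambda$, and $\mathcal V$. Consider the nonnegative multiples $v$ of the resulting vector for which $v^TG^{-1}v\le2$, with $u$ and $N$ scaled accordingly. By the definition of $\mathcal V$ and (5.5),

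$$\|v\|\le2,\qquad\|G^{-1}v\|\le2,\qquad\|\Lambda v\|\le6,\qquad\|\Lambda N\Lambda\|_F\le\tfrac15 .$$

Put $G_1=G+\theta N$ and $Z=\theta G^{-1/2}NG^{-1/2}$. By (5.3), $\|Z\|\le\frac1{20}$ and $\|G^{-1/2}Z\|_F\le\frac1{10}$. Thus $G_1$ is positive definite, and

$$G_1^{-1}=G^{-1}-\theta G^{-1}NG^{-1}+G^{-1/2}Z(I+Z)^{-1}ZG^{-1/2}.\tag{5.6}$$

The last term is positive semidefinite with trace at most $0.02$. Hence $\|G_1^{-1}-G^{-1}\|\le\frac14$.

As the multiple increases, $v^TG_1^{-1}v$ varies continuously from $0$ to a value above $1$. Choose it so that $v^TG_1^{-1}v=1/(1+\theta^2)$, and set

$$w_{k+1}=v,\qquad G_+=G_1-\theta^2vv^T .$$

*Verification of the invariants.* Let $y=G_1^{-1}v$, so that $\|y\|\le2.5$. By the Sherman-Morrison formula, $G_+$ is positive definite and

$$G_+^{-1}=G_1^{-1}+\theta^2(1+\theta^2)yy^T,\qquad y_{k+1}=(1+\theta^2)y,\qquad v^Ty_{k+1}=1 .\tag{5.7}$$

By (5.4), $G_+y_j=w_j$ for $j\le k$. Thus the earlier $y_j$ are unchanged, the orthonormality relations extend to $w_{k+1}$, and (a) holds.

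In $\Phi(G_+)-\Phi(G)$ the terms linear in $N$ cancel, by the definition of $\mathcal V$. By (5.6) and (5.7) the remaining terms total at most $0.02+12.5$. This proves (b).

For $\Lambda_+=I+G_+^{-1}$ we have $\|\Lambda_+-\Lambda\|\le13$. Since $\Lambda,\Lambda_+\succeq I$, both $\Lambda_+\Lambda^{-1}$ and its inverse have norm at most $14$. Multiply the map supplied by Lemma 5.1 by $\|\Lambda v\|\le6$. It then satisfies (c) at stage $k+1$ with the constant $14^3\cdot54\sqrt T/n$. We fix $c_0$ so small that this is at most $1/500$, completing the induction.

*Conclusion.* By (5.2),

$$R_{k+1}-R_k=\theta(N-w_kv^T-vw_k^T)=\theta E(u)\in\mathcal E_k,$$

and this difference has norm at most $9\theta$. Hence both $R_K$ and $R:=R_{K+1}$ reproduce every answer given, and $\|R-I\|\le18K\theta$.

The matrix $G'=G-\sum_{j\le k}w_jw_j^T$ is positive semidefinite, with kernel spanned by $y_0,\dots,y_k$, and

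$$R_k=G'+\sum_{j<k}(w_j-\theta w_{j+1})(w_j-\theta w_{j+1})^T+w_kw_k^T .$$

So $R_k$ is positive definite. With $\sigma_k=\sum_{j=0}^k\theta^{2j}$, direct multiplication gives

$$R_k^{-1}e_n=\sum_{j\le k}\theta^j\sigma_{k-j}\,y_j,\qquad e_n^TR_k^{-1}e_n=\sigma_k .$$

Take $\sigma=\sigma_{K+1}$. The bound on $R^{-1}e_n$ follows from (a). At every submitted point, the Cauchy-Schwarz inequality gives

$$(e_n^Tz)^2\le\sigma_K\,z^TR_Kz=(\sigma-\theta^{2K+2})\,z^TRz .\qquad\square$$

We record the case $\theta=1$ in the form needed later. Put

$$Q=\frac{R-e_ne_n^T/\sigma}{19K},\qquad z^\circ=\frac{R^{-1}e_n}{\sigma},\qquad L=3800(K+2)^4 .$$

Since $\sigma$ is known in advance, receiving $z^TQz$ is equivalent to receiving $z^TRz$. Thus for every deterministic $K$-cycle procedure there is a $Q$ such that

$$\begin{gathered}0\preceq Q\preceq I,\qquad Qz^\circ=0,\qquad e_n^Tz^\circ=1,\qquad\|z^\circ\|^2\le L,\\
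(e_n^Tz)^2\le L\,z^TQz\quad\text{at every submitted point.}\end{gathered}\tag{5.8}$$

### Joining quadratics into a self-concordant function

Write $z=(\xi,t)$, with $t=e_n^Tz$. Let $P(s)$, $s\in R$, be a smooth family of positive semidefinite matrices such that $W(s)=P(s)+e^{-s}e_ne_n^T$ is positive definite and

$$-\delta W(s)\preceq P^{(i)}(s)\preceq\delta W(s),\qquad i=1,2,3 .\tag{5.9}$$

Define

$$\psi(z)=\sqrt t-z^TP(\ln t)z/\sqrt t,\qquad\Omega=\{z:\ t>0,\ \psi(z)>0\}.$$

A *rescaling* is a substitution $z=Az'$, where $A$ is nonsingular with last row $e^{s_0}e_n^T$, together with the replacement of $P(s)$ by $e^{-s_0}A^TP(s_0+s)A$. It transforms $W$ by the same rule, preserves (5.9), and multiplies $\psi$ by a constant.

**Lemma 5.3.** There are absolute constants $\delta>0$ and $C_0\ge1$ with the following property. If (5.9) holds and $\Omega$ is nonempty, then $\Omega$ is convex, and $az\in\Omega$ whenever $z\in\Omega$ and $0<a\le1$. The function $-C_0\ln\psi$ has positive definite Hessian on $\Omega$, satisfies (3.2), and tends to infinity at the boundary.

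*Proof.* Fix $z\in\Omega$. By rescaling, assume $t=1$. Write $|u|^2=u^TW(0)u$, so that $|z|^2<2$ and $|u_n|\le|u|$.

Let $\psi_0$ be defined like $\psi$, with $P$ frozen at $P_0=P(0)$. Then

$$-D^2\psi_0(z)[u,u]=\tfrac14u_n^2+2u^TP_0u-2u_n\,z^TP_0u+\tfrac34u_n^2\,z^TP_0z\ge\tfrac14|u|^2,$$

because $2|u_nz^TP_0u|\le\frac43u^TP_0u+\frac34u_n^2z^TP_0z$. Also $|D^3\psi_0(z)[u,u,u]|\le C|u|^3$.

For $i\le3$, every term in the $i$th derivative of $\psi-\psi_0$ at $z$ along $u$ contains a derivative of $P$. By (5.9), that $i$th derivative has magnitude at most $C\delta|u|^i$. For small $\delta$, therefore,

$$-D^2\psi[u,u]\ge|u|^2/8,\qquad|D^3\psi[u,u,u]|\le C|u|^3 .$$

Put $F=-\ln\psi$, $a=-D^2\psi[u,u]/\psi$, and $b=D\psi[u]/\psi$. Since $0<\psi\le1$ at $z$, we have $|u|^3/\psi\le(8a)^{3/2}$. Hence

$$D^2F[u,u]=a+b^2,\qquad|D^3F[u,u,u]|\le Ca^{3/2}+3a|b|+2|b|^3\le C(a+b^2)^{3/2}.$$

This gives (3.2) for $C_0F$ when $C_0$ is large. Since $\psi\le\sqrt t$, we have $\psi\to0$ at every boundary point.

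Next fix $\xi$, and let $\phi(s)=e^s(\xi,1)^TP(s)(\xi,1)$. The point $e^s(\xi,1)$ lies in $\Omega$ exactly when $\phi(s)<1$. By (5.9), $\phi'\ge\phi-\delta(\phi+1)$, which is positive whenever $\phi\ge1$. This proves the assertion about multiples of $z$. The cross-sections of $\Omega$ at fixed $t$ are convex, so $\Omega$ is connected.

Consider the set of pairs in $\Omega\times\Omega$ whose connecting segment lies in $\Omega$. It is nonempty and open. It is also relatively closed, because $\psi$ is concave on each such segment and the sets $\{z\in\Omega:\psi(z)\ge a\}$, $a>0$, are closed in $R^n$. Hence it is all of $\Omega\times\Omega$, and $\Omega$ is convex. □

**Theorem 5.1.** There are absolute constants $c,C>0$ such that the following holds. Let $n\ge2$, $1\le q\le n$, $\Delta\ge1$, $0<\varepsilon\le\frac14$, and $\Gamma\ge Cm^4$. For every deterministic method that uses $p=(q+1)(n+1)$ function values per cycle, there are $f$ and $x_1$ satisfying Assumptions 3.1, (4.1), and $f(x_1)-f_*\le\Delta$, such that $f(x)-f_*>\varepsilon$ at every point evaluated in the first $c\mathcal N$ cycles.

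*Proof.* We give one construction for each term of (1.2). Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

*The first term.* Take $x_1=0$ and

$$f(z)=(t-1)^2+L\,z^TQz+\|z\|^2/(8L),$$

with $Q$ chosen by (5.8) against the method. Then $f(x_1)=1$ and $0\le f_*\le f(z^\circ)\le\frac18$. Condition (4.1) holds for $\Gamma\ge4L$. Every point of the first $K$ cycles has $f\ge(t-1)^2+t^2\ge\frac12$. So more than $K$ cycles are needed.

*The term in $\Delta$.* Choose an absolute constant $a_0\in(0,\frac12]$ such that $a_0|\chi^{(i)}(s)|\le\frac\delta2e^{-s}$ for all $s$ and $i=1,2,3$. Put

$$\bar s=C\ln(1+L^2/a_0),\qquad b(s)=(1+L^2/a_0)^{\chi(s/\bar s)}-1,\qquad\gamma^2=a_0e^{-\bar s}/L,\qquad D=\operatorname{diag}(I,\gamma).$$

Here $C$ is so large that $\bar s\ge4$ and $|b^{(i)}|\le\frac\delta2(1+b)$ for $i=1,2,3$. Note that $\bar s=O(\ln(K+1))$.

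For an integer $J\ge1$, let $\bar t=e^{(J+1)\bar s}$. We take

$$f(z)=C_0\big(t/\bar t-\ln\psi(z)\big),\qquad S=\Omega,\qquad x_1=e_n .$$

We set $P(s)=\operatorname{diag}(I,0)$ for $s\le0$, build $P$ on $J+1$ successive intervals of length $\bar s$, and keep it constant afterwards.

At the start $s_0$ of each interval, the leading $(n-1)\times(n-1)$ block of $P(s_0)$ will be positive definite, and

$$a:=\min_\xi\ e^{s_0}(\xi,1)^TP(s_0)(\xi,1)\le a_0 .\tag{5.10}$$

Completing the square gives a rescaling after which $s_0=0$ and $P(0)=\operatorname{diag}(I,a)$. In these coordinates define

$$P(s)=\operatorname{diag}\big(I,\ a(1-\chi(s))\big)+b(s)DQD,\qquad0\le s\le\bar s,$$

where $Q$ is as in (5.8). All derivatives vanish at both ends, so the pieces join smoothly.

We have $DQD\preceq D^2\preceq\operatorname{diag}(I,e^{-s})$. Hence $W(s)\succeq(1+b(s))DQD$, and also $W(s)\succeq e^{-s}e_ne_n^T$. The choices of $a_0$ and $b$ now give (5.9). The vector $z=\gamma D^{-1}z^\circ$ has last coordinate $1$, and

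$$e^{\bar s}z^TP(\bar s)z\le e^{\bar s}\gamma^2L=a_0 .$$

So (5.10) holds at the end of the interval.

For $1\le j\le J$, we choose the matrix $Q$ of the $j$th interval against cycles $(j-1)K+1,\dots,jK$, using the following procedure. For each point $z$ requested by the method, expressed in the rescaled coordinates, submit $Dz$. If $t\le e^{\bar s}$, the value of $f$, possibly infinite, is determined by the earlier intervals and by $z^TDQDz$; give this value to the method. If $t>e^{\bar s}$, answer $+\infty$. This is a deterministic procedure, so (5.8) supplies $Q$.

The answers $+\infty$ are correct, however the later intervals are filled. Indeed, if $t>e^{\bar s}$, then by (5.8) the point $\bar z=(e^{\bar s}/t)z$ satisfies

$$\bar z^TP(\bar s)\bar z\ge b(\bar s)\gamma^2e^{2\bar s}/L=e^{\bar s}.$$

Thus $\bar z\notin\Omega$, and $z\notin\Omega$ by Lemma 5.3. In the last interval take $Q=0$ and $z^\circ=e_n$. In the original coordinates, the first $JK$ cycles then contain no point of $\Omega$ with $\ln t>J\bar s$.

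Since $f\ge C_0(t/\bar t-\frac12\ln t)$, each level set has $t$ confined to a compact subinterval of $(0,\infty)$. It is bounded because $z^TW(\ln t)z<2t$ on $\Omega$, and is therefore compact by Lemma 5.3. So Assumptions 3.1 hold. Also $H(x_1)=C_0\operatorname{diag}(2I,\frac12)$, which gives (4.1).

The lower bound on $f$, together with (5.10) at $s_0=\ln\bar t$, gives

$$-\tfrac12C_0\ln\bar t\le f_*\le C_0\big(1+\ln2-\tfrac12\ln\bar t\big).$$

Hence $f(x_1)-f_*\le C_0(1+(J+1)\bar s/2)$, while every point with $\ln t\le J\bar s$ has

$$f-f_*\ge C_0(\bar s/2-1-\ln2)>\tfrac14 .$$

We may take $J=\lfloor2(\Delta/C_0-1)/\bar s\rfloor-1$ whenever this is positive. So the number of cycles needed exceeds

$$K\big(c\Delta/\ln(K+1)-C\big).\tag{5.11}$$

*The term in $\varepsilon$.* Let $\rho_0=c_1/K$, where $c_1\le1/200$ is a small absolute constant. Start with the function $\|x\|^2/2$ on $R^n$ and the point $x_1=\rho_0e_n$. We modify the function in stages of $K$ cycles each.

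At the start of a stage there are affine coordinates $y$ and a radius $\rho\le\rho_0$ such that the function equals $\|y\|^2/2$ plus a constant on the ball $\|y\|<\rho$, and no earlier point lies in this ball. Initially $y=x$ and $\rho=\rho_0$. Add to the function the term

$$\pi(y)=\chi(2-2\|y\|/\rho)\,\big(\tfrac12y^T(R-I)y-\rho^3e_n^Ty\big),$$

where $R$ is chosen by Lemma 5.2, with $\theta=\rho^3$, against the next $K$ cycles. This is legitimate because the new function values depend on $R$ only through $y^TRy$. Earlier answers are unaffected.

Since $\|R-I\|\le\rho^2$, the second and third derivatives of $\pi$ have norms at most $C\rho^2$ and $C\rho$. For small $c_1$, the new function therefore has positive definite Hessian and satisfies (3.2) in the ball. Both properties are invariant under affine changes of coordinates.

For $\|y\|\le\rho/2$ the new function is, up to a constant,

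$$\varphi(y)=\tfrac12y^TRy-\rho^3e_n^Ty .$$

Its minimizer $y_*$ has $\|y_*\|\le2\rho^3$, and $\varphi(y_*)=-\rho^6\sigma/2$. By (5.1), every point of the stage has $\varphi(y)\ge-\frac12\rho^6(\sigma-\theta^{2K+2}/200)$. Hence

$$(y-y_*)^TR(y-y_*)=2(\varphi(y)-\varphi(y_*))\ge\rho^{6K+12}/200\ge\rho^{20K}.$$

The next stage can thus use the coordinates $R^{1/2}(y-y_*)$ and the radius $\rho^{10K}$. Its ball lies inside $\|y\|<\rho/2$.

After $J$ stages, the resulting $f$ satisfies Assumptions 3.1, with $H(x_1)=I$ and $f(x_1)-f_*\le2\rho_0^2\le1$. The first $JK$ cycles avoid the final ball, whose radius is $\rho_J=\rho_0^{(10K)^J}$. By convexity, $f-f_*\ge\rho_J^2/2>\rho_J^3$ outside that ball. We have $\rho_J^3\ge\varepsilon$ as long as

$$3(10K)^J\ln(1/\rho_0)\le\ln(1/\varepsilon).$$

So the number of cycles needed exceeds

$$K\big(\ln\ln(1/\varepsilon)/\ln(10K)-C\big).\tag{5.12}$$

A suitable weighted average of $K$, (5.11), and (5.12) is at least

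$$cK\Big(1+\frac{\Delta+\ln\ln(1/\varepsilon)}{\ln(K+1)}\Big),$$

and hence so is the largest of the three. Since $cm\le K\le m$, this is at least $c\mathcal N$. □

## 6. Conclusions.

We have extended the local convergence theorem of Byrd, Schnabel, and Shultz to a global theorem for self-concordant functions, with bounds independent of the initial matrix and the conditioning. We have also determined the cost of the underlying problem in their model of parallel function evaluation. Under the conditions of Theorem 5.1, the least worst-case number of cycles for a deterministic method is

$$\Theta\Big(m+\frac m{\ln(m+1)}\Big(\Delta+\ln\ln\frac1\varepsilon\Big)\Big).$$

Algorithm 2.2 attains this while using its evaluations only for finite difference gradients and Hessian-vector products. No other deterministic placement of the points gains more than a constant factor in the worst case.

Several questions remain. The Q-rates in Theorem 3.1 assume exact derivatives, and its bound on $k_1$ counts iterations rather than line search trials. We do not know whether the term $m^2\Delta$ there is sharp. The lower bound does not cover randomized methods. Finally, Theorem 4.1 assumes exact arithmetic and uses very small difference intervals, and we have not tested Algorithm 2.2 numerically.
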